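\documentclass{article}
\usepackage{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The Bias of Approximate Bayesian Computation Filters\\ in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beskos, Crisan, Jasra and Whiteley \cite{bcjw} argued that the bias of the Approximate Bayesian Computation (ABC) filter is likely to explode with the dimension $d$ of the hidden state. We show that the answer depends on whether the data are jittered. For the standard ABC filter the explosion occurs: accuracy at all times can require a tolerance which is exponentially small in $d$. For the noisy ABC filter, which first perturbs the data by the ABC kernel, we prove that a polynomially small tolerance gives the accuracy of the exact filter with a vanishing fraction of the observations deleted at random. This holds uniformly in time, for arbitrary interactions between co-ordinates and with mixing constants exponential in $d$. It follows that the bias, averaged over the rate at which observations are recorded, is at most polynomial in $d$, even in total variation on the whole state. For $\alpha$-stable observation noise, Gaussian noise included, the critical tolerance for a bounded test function is $d^{-1/\alpha}$, up to a factor $\log d$. We also show that the deletion cannot be omitted. The upper bounds come from an inequality which compares jittering with deletion and holds for every law of the signal.
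\end{abstract}

\section{Introduction}

In many state-space models the observations can be simulated, but their density cannot be evaluated. Approximate Bayesian Computation (ABC) deals with this by retaining a particle when a pseudo-observation simulated from it falls within a tolerance $\eps$ of the datum; see \cite{jasra12} and the review \cite{jasra15}. For observations in $\bbR^{d_y}$ this has probability of order $\eps^{d_y}$. The method is therefore usable only if its bias is small at a tolerance that is not too small.

High-dimensional states make this a serious issue. Importance sampling typically needs a number of particles that is exponential in the dimension $d$ \cite{bengtsson}, and the guarantees for local particle filters in \cite{rvh1} require weak interactions. ABC was examined as an alternative in \cite[Section 5.3]{bcjw}. The Monte Carlo error at a fixed time was found to be stable in $d$, but the bound on the bias was $\eps$ times a constant which can grow exponentially with $d$. The authors argued that the bias itself is likely to explode. Under strong mixing the bias is known to be $\mathcal{O}(\eps)$ uniformly in time \cite{jasra12,jasra15}, and there is a related bound for smoothing \cite{martin}. These bounds depend on the mixing constants, which are normally exponential in $d$.

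A variant called noisy ABC adds to each datum an independent draw from the ABC kernel before the algorithm is run \cite{dean,fearnhead}. For a fixed parametric model it removes the asymptotic bias of parameter estimates, at the price of some Fisher information \cite{dean,deansingh}. We are not aware of a result, for either variant, which determines how the tolerance must depend on the dimension. The aim of this article is to supply one.

\subsection{Problems Addressed}

The first problem is to quantify the information lost by noisy ABC with no assumption on the signal. Theorem \ref{th:compare} shows that jittering $n$ observations does no more harm than deleting a fraction $\delta$ of them at random, up to a small additive error. Here $\delta$ is $\eps^2$ times a power of $\log n$. The dimension and the dynamics of the signal do not enter.

The second problem is the behaviour uniformly in time, when the transition density lies between $\rho^d$ and $\rho^{-d}$. Theorem \ref{th:filter} gives the same comparison with $\delta$ equal to $\eps^2$ times a power of $d$. For Gaussian noise, $\delta$ is of order $\eps^2d\log^2 d$. So at a polynomially small tolerance, the noisy ABC filter can fail only if the exact filter is itself spoiled by the loss of a vanishing fraction of its data. Such sensitivity can occur only for a small set of recording rates. This yields bounds on the averaged bias that are polynomial in $d$.

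The third problem is the explosion predicted for the standard ABC filter. It does not occur at a fixed time, provided the smoothness of the observation density does not deteriorate with $d$ (Proposition \ref{prop:fixed}). It does occur over long times. Theorem \ref{th:collapse} gives a bistable mean-field model with scalar observations in which the bias is of order one for all small tolerances down to $e^{-d/200}$, and for all recording rates in $[1/2,1]$. Thus the two variants, which have the same cost, need tolerances that differ by an exponential factor.

The last problem is sharpness. Theorem \ref{th:sharp} shows that the power of $d$ for test functions cannot be improved, and that the comparison is false without deletion.

Several ideas in the proofs are borrowed. The passage from one observation to many is the tensorization argument for the `less noisy' order on channels \cite{korner,pw}. In \cite{pw} it is used to bound the information in a noisy channel from above by that in an erasure channel. We need a bound from below, in the spirit of what is done for binary linear codes in \cite{hazla}. Our estimate for one observation interpolates between a mixture density and its high derivatives, as Jiang and Zhang \cite{jiang} do for Gaussian mixtures. We obtain the sharp power by using a polynomial inequality of Nevai and Totik \cite{nevai}. Averaging over an erasure rate is familiar from coding theory and sparse inference \cite{montanari}. The passage from quadratic to entropic comparisons follows \cite{makur}, and our last counterexample uses amplification in the manner of \cite{valiant}.

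Section \ref{sec:frame} defines the filters, lists the conditions and states the estimate for one observation. Section \ref{sec:main} contains the main results, and Section \ref{sec:summary} discusses what remains open. Most proofs are deferred to the Appendix.

\subsection{Notation}

The Euclidean norm is $|\cdot|$, and $\partial_v$ is the derivative in $y$ along the unit vector $v$. We write $\mu(\varphi)=\int\varphi\,d\mu$ and $\|\mu-\mu'\|_{tv}=\sup_A|\mu(A)-\mu'(A)|$, and $\KL$ is relative entropy. For a bounded random variable $\psi$ and data $W$,
$$
\mmse(\psi\,|\,W)=\Exp\big[(\psi-\Exp[\psi\,|\,W])^2\big].
$$
All spaces are standard Borel. The letters $M$ and $c$ denote positive finite constants which may change between occurrences. They never depend on $d$, $n$ or $\eps$.

\section{Framework}\label{sec:frame}

\subsection{Algorithm and Set-Up}

The signal $X=(X_k)_{k\ge0}$ takes values in $E^d$. Given $X$, the observations $Y_1,Y_2,\dots\in\bbR^{d_y}$ are independent, and $Y_k$ has Lebesgue density $g(\cdot\,|X_k)$. Each observation is recorded with probability $p\in[0,1]$, independently of everything else, and it is known which ones are recorded. The usual filtering problem is the case $p=1$. Let $W_{n,p}$ denote the data recorded up to time $n$. The exact filter $\pi_{n,p}$ is the law of $X_n$ given $W_{n,p}$.

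The ABC kernel is the density of a symmetric random vector $Z$ with $|Z|\le1$. This includes the indicator kernel of \cite{bcjw}. ABC is exact inference for a model with additional observation error \cite{wilkinson}, in which $g$ is replaced by
$$
g_\eps(y|x)=\Exp\,[\,g(y-\eps Z|x)\,].
$$
There are two ways to use this model.
\begin{itemize}
\item The \emph{standard ABC filter} $\bar\pi^\eps_{n,p}$ is the filter for $g_\eps$, evaluated at the data $W_{n,p}$.
\item The \emph{noisy ABC filter} $\pi^\eps_{n,p}$ is the filter for $g_\eps$, evaluated at the jittered data $W^\eps_{n,p}$. These are obtained by replacing each recorded $Y_k$ with $Y_k^\eps=Y_k+\eps Z_k$, where the $Z_k$ are independent copies of $Z$.
\end{itemize}
The same particle algorithm approximates both. Note that $\pi^\eps_{n,p}$ is the true conditional law of $X_n$ given $W^\eps_{n,p}$.

Throughout, the data are generated by the model with density $g$, and expectations include the data. Let $\varphi$ be a $[0,1]$-valued function of the signal. The mean square errors of the exact and noisy ABC estimates of $\varphi$ are
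$$
\cE_n(p)=\mmse(\varphi\,|\,W_{n,p}),\qquad \cE^\eps_n(p)=\mmse(\varphi\,|\,W^\eps_{n,p}).
$$
Both are non-increasing in $p$. By orthogonality, the squared bias of noisy ABC is
\begin{equation}\label{eq:pyth}
\cB_n^\eps(p):=\Exp\Big[\big(\Exp[\varphi\,|\,W^\eps_{n,p}]-\Exp[\varphi\,|\,W_{n,p}]\big)^2\Big]=\cE_n^\eps(p)-\cE_n(p).
\end{equation}
When $\varphi$ is a function of $X_n$ this is $\Exp[(\pi^\eps_{n,p}(\varphi)-\pi_{n,p}(\varphi))^2]$. In that case we define $\bar\cB^\eps_n(p)$ in the same way from $\bar\pi^\eps_{n,p}$.

\subsection{Conditions}

\begin{itemize}
\item[(\textbf{A1})] \emph{Smoothness of the observation density.} For each $x$ the function $g(\cdot\,|x)$ is positive and infinitely differentiable. There are $L,\gamma>0$ such that, for all $x$, all unit vectors $v$ and all integers $s\ge1$,
$$
\int\Big|\frac{\partial_vg}{g}\Big|^{2s}g\,dy\le(Ls^\gamma)^{2s},\qquad
\int\Big|\frac{\partial^s_vg}{g}\Big|^{2}g\,dy\le(Ls^\gamma)^{2s}.
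$$
\item[(\textbf{A2})] \emph{Mixing at an exponentially small rate.} The signal is a Markov chain with transition density $F$ with respect to a probability measure $\nu$, and $\rho^d\le F(x'|x)\le\rho^{-d}$ for some $\rho\in(0,1)$.
\end{itemize}

Condition (A1) places no restriction on how $g$ depends on $x$. The constant $L$ is an inverse length, and our bounds depend on it only through $\eps L$. Condition (A2) is the usual strong mixing condition with its natural dependence on $d$. It holds if the co-ordinates are updated independently with densities in $[\rho,\rho^{-1}]$, each of which may depend on the entire previous state. In particular it permits metastability over exponentially long times.

The next result verifies (A1) for an arbitrary simulator whose output contains a Gaussian or stable component. An example is a stochastic volatility model with symmetric stable returns and volatility bounded below. The proof is in Appendix \ref{app:prelim}.

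\begin{prop}\label{prop:examples}
Suppose that, given $X_k=x$, we have $Y_k=H+\Sigma\xi$. Here $(H,\Sigma)\in\bbR^{d_y}\times[\sigma,\infty)$, with $\sigma>0$, has an arbitrary law depending on $x$, and $\xi$ is independent of $(H,\Sigma)$.
\begin{itemize}
\item[i)] If $\xi$ is standard Gaussian, then (A1) holds with $\gamma=1/2$ and $L=1/\sigma$, for every $d_y$.
\item[ii)] If $d_y=1$ and $\Exp[e^{i\omega\xi}]=e^{-|\omega|^\alpha}$ with $0<\alpha\le2$, then (A1) holds with $\gamma=1/\alpha$ and $L=M(\alpha)/\sigma$.
\end{itemize}
\end{prop}

\subsection{A Single Observation}

The upper bounds for noisy ABC rest on the following estimate, proved in Appendix \ref{app:one}.

\begin{lem}\label{lem:one}
There is an absolute constant $M_0$ with the following property. Assume (A1), let $s\ge2$ be an integer and set
\begin{equation}\label{eq:delta}
\delta_s=\min\big\{1,\ M_0\,(\eps Ls^\gamma\log s)^2\big\}.
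\end{equation}
Then, for every law of the signal, every $[0,1]$-valued $\varphi$ and every $k$,
\begin{equation}\label{eq:one}
\mmse(\varphi\,|\,Y_k^\eps)\le(1-\delta_s)\mmse(\varphi\,|\,Y_k)+\delta_s\Var[\varphi]+e^{-s}.
\end{equation}
\end{lem}

The first two terms on the right give the error when $Y_k$ is deleted with probability $\delta_s$. A bound of order $\eps^2$ on the loss from each observation would be of little use, as it would be summed over the whole memory of the filter. The lemma bounds the loss by a small \emph{fraction} of what the observation reveals. Only the term $e^{-s}$ accumulates.

\section{Main Results}\label{sec:main}

\subsection{Noisy ABC}

\subsubsection{Arbitrary Signals}

In the first theorem the signal need not be Markov, and $\varphi$ may depend on its entire path.

\begin{theorem}\label{th:compare}
Assume (A1). For every law of the signal, every $[0,1]$-valued $\varphi$, all $\eps>0$ and $p\in[0,1]$, and all integers $n\ge1$ and $s\ge2$,
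\begin{equation}\label{eq:compare}
\cE_n^\eps(p)\le\cE_n\big((1-\delta_s)p\big)+ne^{-s}.
\end{equation}
Consequently $\int_0^1\cB_n^\eps(p)\,dp\le\delta_s/4+ne^{-s}$.
\end{theorem}

\begin{proof}
Condition on the set of recorded times, and let $m\le n$ be its size. For $0\le i\le m$, let $V_i$ be the data in which the first $i$ recorded observations are jittered and each of the others is independently deleted with probability $\delta_s$. Then $V_{i-1}$ and $V_i$ differ at a single time $k$. Conditioning on their common part changes the law of the signal, but not the law of $Y_k$ given the signal. Applying Lemma \ref{lem:one} to this conditional law and taking expectations gives
$$
\mmse(\varphi\,|\,V_i)\le\mmse(\varphi\,|\,V_{i-1})+e^{-s}.
$$
Summing over $i$ and averaging over the recorded times proves \eqref{eq:compare}.

For any measurable $I:[0,1]\to[0,A]$ and any $\delta\in[0,1]$ we have $\int_0^1I((1-\delta)p)\,dp\ge\int_0^{1-\delta}I(p)\,dp$. Hence
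\begin{equation}\label{eq:average}
\int_0^1\big[I(p)-I((1-\delta)p)\big]\,dp\le\delta A.
\end{equation}
The second claim follows from \eqref{eq:pyth} and \eqref{eq:compare}, on taking $I(p)=\Var[\varphi]-\cE_n(p)$ and $A=1/4$.
\end{proof}

\begin{rem}
Take $s$ close to $2\log n$. If $\eps L=o((\log n)^{-\gamma}/\log\log n)$, noisy ABC performs as well as exact inference from a fraction $1-o(1)$ of the data, up to an error $\mathcal{O}(1/n)$. Since $\varphi$ and the law of the signal are arbitrary, this covers smoothing, and also static parameters under any prior.
\end{rem}

\subsubsection{Bounds Uniform in Time}

Under (A2), the logarithm of the time horizon can be replaced by the dimension. The proof is in Appendix \ref{app:filter}.

\begin{theorem}\label{th:filter}
Assume (A1--2) and $\eps L\le1$, and put $D=d+2+\log(1/(\eps L))$. There is $M=M(\rho,\gamma)$ such that the following hold for all $n\ge1$, all initial laws and all $[0,1]$-valued functions $\varphi$ of $X_n$.
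\begin{itemize}
\item[i)] With $\delta=\min\{1,M(\eps LD^\gamma\log D)^2\}$, for every $p\in[0,1]$,
$$
\cB_n^\eps(p)\le\cE_n\big((1-\delta)p\big)-\cE_n(p)+(\eps L)^2.
$$
\item[ii)] The averaged bias satisfies
$$
\int_0^1\cB^\eps_n(p)\,dp\le M\,(\eps LD^\gamma\log D)^2.
$$
\item[iii)] For the whole $d$-dimensional filter,
$$
\int_0^1\Exp\,\|\pi^\eps_{n,p}-\pi_{n,p}\|_{tv}\,dp\le M\,\eps LD^{\gamma+1/2}\log D.
$$
\end{itemize}
\end{theorem}

For fixed $L$, the fraction $\delta$ and the bound in ii) vanish as soon as $\eps=o(d^{-\gamma}/\log d)$. For fixed $d_y$, the factor $\eps^{-d_y}$ in the simulation cost can then be kept polynomial in $d$.

\begin{rem}
Part i) applies to complete data, $p=1$, and its right side involves only the exact filter. A large bias therefore requires a sharp threshold in the accuracy of the exact filter as a function of the amount of data. Phase transitions of filters in infinite dimensions are studied in \cite{rvh2}. Parts ii) and iii) show that few recording rates can be affected. The exceptional rates may depend on $n$ and on the model, and in ii) also on $\varphi$.
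\end{rem}

\begin{rem}
Let $d_y=1$ and let $Z$ be uniform on $[-1,1]$. Then $Y_k^\eps$ can be generated by rounding $Y_k$ to a grid of mesh $2\eps$ with an independent uniform offset. Theorems \ref{th:compare} and \ref{th:filter} therefore also apply to filtering from data quantized in this way.
\end{rem}

\subsection{Standard ABC}

At a fixed time, the dimension can affect the standard filter only through $L$. The next bound is a simple form of the familiar $\eps^2$ rate for ABC \cite{barber}. Both results of this subsection are proved in Appendix \ref{app:standard}.

\begin{prop}\label{prop:fixed}
Assume (A1). For every law of the signal and all $n$, $p$ and $\eps$,
$$
\Exp\,\|\bar\pi^\eps_{n,p}-\pi_{n,p}\|_{tv}\le4^\gamma(\eps L)^2\sqrt n.
$$
\end{prop}

The horizon now enters through a power of $n$, and under (A2) the memory of the filter can be exponentially long. We show that an exponential loss does result.

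For $0<\alpha\le2$, let $\cM_\alpha(d)$ be the class of models with $E\subset[-1,1]$ which satisfy (A2) with $\rho=1/4$ and have scalar observations
$$
Y_k=h(X_k)+\xi_k,\qquad\Exp[e^{i\omega\xi_k}]=e^{-|\omega|^\alpha}.
$$
Here $h$ is measurable and the $\xi_k$ are i.i.d.\ and independent of the signal. These models satisfy (A1) with $\gamma=1/\alpha$ and $L=M(\alpha)$. In all the lower bounds, the test function is $\varphi=\mathbb{I}\{X_{n,1}>0\}$.

\begin{theorem}\label{th:collapse}
Fix $\alpha$ and the kernel. There is $\eps_0>0$ such that, for every sufficiently large $d$, some model in $\cM_\alpha(d)$ has
$$
\bar\cB_n^\eps(p)\ge\tfrac1{100}\qquad\text{for all }\ \eps\in[e^{-d/200},\eps_0],\quad p\in[\tfrac12,1],\quad n\ge2^d.
$$
\end{theorem}

The model switches rarely between two regimes, one slightly noisier than the other. Standard ABC attributes the extra noise to its own kernel, and becomes confident of the quieter regime even when the signal is in the other one. The co-ordinates interact, so the theorem establishes the explosion predicted in \cite{bcjw} for the general strongly mixing class. It makes no claim about the product models used in that paper.

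\subsection{Sharpness}

The final result is proved in Appendix \ref{app:sharp}.

\begin{theorem}\label{th:sharp}
Fix $\alpha$, and let $Z$ be uniform on $[-1,1]$. There are $M,c,\eps_0>0$ such that the following hold for every sufficiently large $d$.
\begin{itemize}
\item[i)] For each $\eps\in[Md^{-1/\alpha},1]$, some model in $\cM_\alpha(d)$ has $\cB^\eps_n(p)\ge1/100$ for all $p\in[\frac12,1]$ and $n\ge2^d$.
\item[ii)] For some model in $\cM_\alpha(d)$ and some $n$, we have $\cB_n^\eps(1)\ge c$ for all $\eps\in[e^{-cd},\eps_0]$.
\end{itemize}
\end{theorem}

Part i) and Theorem \ref{th:filter} locate the critical tolerance for the indicator kernel. As $d\to\infty$, the quantity
$$
\sup_{\cM_\alpha(d)}\ \sup_{n,\varphi}\ \int_0^1\cB_n^\eps(p)\,dp
$$
tends to zero if $\eps=o(d^{-1/\alpha}/\log d)$, and is at least $1/200$ if $Md^{-1/\alpha}\le\eps\le1$. For standard ABC, the same quantity is at least $1/200$ throughout $e^{-d/200}\le\eps\le\eps_0$. Part ii) shows that no polynomial bound holds at a prescribed recording rate. So neither the deletion nor the average can be removed from Theorem \ref{th:filter}.

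\section{Summary}\label{sec:summary}

We have determined, up to a logarithm, how the tolerance of the noisy ABC filter must scale with the dimension for its averaged bias to be small at all times. The scaling is polynomial, whereas the standard filter can require an exponentially small tolerance. Since jittering costs almost nothing, this is a reason to use it for signals with long memory.

The results have two limitations. Firstly, they concern the bias. They do not bound the number of particles needed to approximate either filter uniformly in time, a difficulty which is present even when $g$ is tractable. Secondly, they are averages over data generated by the model, whereas the bounds in \cite{bcjw,jasra12} hold for a fixed data record.

We do not know whether the factor $\log d$ is needed, or whether the additional power $d^{1/2}$ in Theorem \ref{th:filter} iii) is sharp. It would also be useful to have verifiable conditions under which $\cE_n(1-\delta)-\cE_n(1)$ is at most $\delta$ times a polynomial in $d$.

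\appendix

\section{Proofs}

\subsection{Preliminary Results}\label{app:prelim}

If $Q$ and $Q'$ are two laws for a pair $(x,y)$, comparing each with $Q(dy)Q'(dx|y)$ gives
\begin{equation}\label{eq:cond}
\int\|Q(\cdot\,|y)-Q'(\cdot\,|y)\|_{tv}\,Q(dy)\le2\,\|Q-Q'\|_{tv}.
\end{equation}
We also use the following classical facts about the symmetric stable density $g$ of index $\alpha<2$ \cite{zolotarev}. It is positive and smooth, with bounded derivatives, and
\begin{equation}\label{eq:stable}
g(y)\ge c(1+|y|)^{-1-\alpha},\qquad|g^{(j)}(y)|\le M(1+|y|)^{-1-\alpha-j},\quad j=0,1,2.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
For a mixture $q$ of densities $g_\theta$, the ratio $\partial_v^jq/q$ at $Y$ is the conditional expectation of $\partial_v^jg_\theta/g_\theta$ given $Y$. Differentiation under the integral is allowed here because $\Sigma\ge\sigma$ makes each derivative uniformly bounded. By Jensen's inequality and scaling, it suffices to treat $H=0$ and $\Sigma=1$.

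For the standard Gaussian density the two integrals in (A1) equal $(2s-1)!!$ and $s!$, and both are at most $s^s$. This proves i), and also ii) for $\alpha=2$.

Let $\alpha<2$. By \eqref{eq:stable}, $g'/g$ is bounded. This deals with the first integral, and with the second when $s=1$. For $s\ge2$, put $u(\omega)=\omega^se^{-|\omega|^\alpha}$. Since $1/g\le M(1+y^4)$, Plancherel's theorem gives
$$
\int\frac{(g^{(s)})^2}{g}\,dy\le M\int\big(u^2+(u'')^2\big)\,d\omega\le Ms^4\int\big(|\omega|^{2s-4}+|\omega|^{2s+4}\big)e^{-2|\omega|^\alpha}d\omega.
$$
By Stirling's formula the right side is at most $(Ms^{1/\alpha})^{2s}$.
\end{proof}

The next lemma is the dual form of a weighted Markov inequality from \cite{nevai}. We include a proof.

\begin{lem}\label{lem:markov}
There is an absolute constant $M_1\ge2$ such that, for each integer $s\ge2$, some signed measure $\mu$ on $\bbR$ satisfies
$$
\int e^{2|t|}\,|\mu|(dt)\le\ell_s:=M_1\log s
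$$
and $\int P\,d\mu=P'(0)$ for all polynomials $P$ of degree at most $s$.
\end{lem}

\begin{proof}
The functions $P(t)e^{-2|t|}$ form a subspace of $C_0(\bbR)$. By the Hahn--Banach and Riesz theorems, it suffices to show that $|P'(0)|\le M\log s$ whenever $|P(t)|\le e^{2|t|}$ on $\bbR$.

The extremal property of Chebyshev polynomials, applied on $[-s,s]$, gives $|P(t)|\le e^{2s}(2|t|/s)^s$ for $|t|\ge s$. Combining the two bounds,
$$
\log|P(t)|\le w(t):=4s\log(1+|t|/s),\qquad t\in\bbR.
$$
Let $C$ be a standard Cauchy variable, and let $z=t+iu$ with $0<|u|\le1$. The Poisson inequality for a half-plane gives $\log|P(z)|\le\Exp\log|P(t+|u|C)|$. The function $w$ is subadditive, and $w(t)\le4|t|$. Also $\Exp\log(1+a|C|)\le Ma\log(1/a)$ for $0<a\le1/2$, as one sees by splitting the integral at $1/a$. Therefore
$$
\log|P(z)|\le4|t|+M|u|\log(s/|u|).
$$
So $|P|$ is bounded by an absolute constant on the disc $|z|\le1/(2\log s)$. Cauchy's estimate completes the proof.
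\end{proof}

\subsection{A Single Observation}\label{app:one}

\begin{proof}[Proof of Lemma \ref{lem:one}]
Put $\lambda=8Ls^\gamma$, $b=8^{-s}$ and $M_0=2048M_1^2$. If $\delta_s=1$ there is nothing to prove. Otherwise
\begin{equation}\label{eq:choice}
4\eps\lambda\ell_s=\sqrt{\delta_s/2},\qquad\text{and in particular}\qquad\eps\lambda\le1.
\end{equation}
Write $Y=Y_k$ and define
$$
q(y)=\Exp[g(y|X_k)],\qquad f(y)=\Exp\big[(\varphi-\Exp\varphi)\,g(y|X_k)\big],\qquad a=f/q.
$$
Then $a(Y)=\Exp[\varphi|Y]-\Exp\varphi$ and $|a|\le1$. Set $V=\int f^2/q=\Var[\varphi]-\mmse(\varphi|Y)$. Since conditional expectation is the best mean square predictor,
$$
\mmse(\varphi|Y^\eps)-\mmse(\varphi|Y)=\mmse(a(Y)\,|\,Y^\eps)\le\Exp\big[(a(Y+\eps Z)-a(Y))^2\big].
$$
It therefore suffices to prove, for a fixed unit vector $v$ and $0\le r\le\eps$, that
\begin{equation}\label{eq:shift}
\int\big(a(y+rv)-a(y)\big)^2q(y)\,dy\le\delta_sV+e^{-s}.
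\end{equation}

We may assume that the signal takes finitely many values, so that $f$ and $q$ are smooth. Indeed, replace its law by the empirical law of an i.i.d.\ sample. Almost surely, the resulting functions $q$ and $a$ converge almost everywhere as the sample grows, and $q$ converges in $\mathbb{L}_1$ by Scheff\'e's lemma. As $|a|\le1$, inequality \eqref{eq:shift} passes to the limit.

From now on, derivatives are taken along $v$. Jensen's inequality and (A1) give
\begin{equation}\label{eq:moments}
\int\Big|\frac{q'}{\lambda q}\Big|^{2s}q\le b^2,\qquad\lambda^{-2s}\int\frac{(f^{(s)})^2}{q}\le b^2.
\end{equation}

\emph{Step 1: a slowly varying weight.} Define
$$
\tilde q(y)=\sup_{t\in\bbR}\,q(y+tv)\,e^{-\lambda|t|}\ \ge\ q(y).
$$
Differentiating $q(y+tv)e^{-\lambda|t|}$ in $t$ shows that
$$
\tilde q(y)-q(y)\le\int_{\bbR}(|q'|-\lambda q)_+(y+tv)\,e^{-\lambda|t|}\,dt.
$$
Integrate over $y$, and use $(u-1)_+\le u^{2s}$ for $u\ge0$ together with \eqref{eq:moments}. This gives
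\begin{equation}\label{eq:major}
\int(\tilde q-q)\le2b^2.
\end{equation}
By construction $\tilde q(y+tv)\le e^{\lambda|t|}\tilde q(y)$. Hence, on almost every line parallel to $v$, the function $\log\tilde q$ is finite and $\lambda$-Lipschitz. We use the two norms
$$
\|u\|_+^2=\int u^2\,\tilde q,\qquad\|u\|_-^2=\int u^2/\tilde q.
$$
Translation by $tv$ multiplies either norm by at most $e^{\lambda|t|/2}$. Since $\tilde q\ge q$, we have $\|f\|_-\le\sqrt V$ and $\lambda^{-s}\|f^{(s)}\|_-\le b$.

\emph{Step 2: interpolation.} Taylor's formula reads
$$
f(y+tv/\lambda)=\sum_{j=0}^{s-1}\frac{t^jf^{(j)}(y)}{j!\,\lambda^j}+T_t(y),\qquad
T_t(y)=\lambda^{-s}\int_0^t\frac{(t-u)^{s-1}}{(s-1)!}\,f^{(s)}(y+uv/\lambda)\,du.
$$
By Minkowski's inequality, $\|T_t\|_-\le(|t|^s/s!)\,e^{|t|/2}b\le e^{2|t|}b$. Now integrate Taylor's formula against the measure $\mu$ of Lemma \ref{lem:markov}. The polynomial part becomes $f'(y)/\lambda$, so
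\begin{equation}\label{eq:interp}
\|f'\|_-\le\lambda\int\big(\|f(\cdot+tv/\lambda)\|_-+\|T_t\|_-\big)\,|\mu|(dt)\le\lambda\ell_s(\sqrt V+b).
\end{equation}

\emph{Step 3: conclusion.} Let $\tilde a=f/\tilde q$. It is locally absolutely continuous on almost every line parallel to $v$. Using $|\tilde q'|\le\lambda\tilde q$, \eqref{eq:interp} and $\ell_s\ge1$,
$$
\|\tilde a'\|_+\le\|f'\|_-+\lambda\|f\|_-\le2\lambda\ell_s(\sqrt V+b).
$$
By \eqref{eq:major},
$$
\|a-\tilde a\|_+^2=\int a^2(1-q/\tilde q)^2\,\tilde q\le\int(\tilde q-q)\le2b^2.
$$
By \eqref{eq:choice}, translations along $v$ of length at most $\eps$ multiply $\|\cdot\|_+$ by less than $2$. Therefore
$$
\|a(\cdot+rv)-a\|_+\le3\|a-\tilde a\|_++2\eps\|\tilde a'\|_+\le5b+\sqrt{\delta_s/2}\,(\sqrt V+b)\le\sqrt{\delta_sV/2}+6b.
$$
The square of the right side is at most $\delta_sV+72b^2$, and $72b^2\le e^{-s}$ for $s\ge2$. As $q\le\tilde q$, this proves \eqref{eq:shift}.
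\end{proof}

\subsection{Bounds Uniform in Time}\label{app:filter}

We first derive an entropic form of Theorem \ref{th:compare}. Let $\Phi(t)=t\log t$.

\begin{lem}\label{lem:entropy}
Assume (A1), and let $\psi$ be a function of the signal with values in $[1/\kappa,\kappa]$, where $\kappa\ge1$. Put $A=\Exp[\psi\,|\,W_{n,(1-\delta_s)p}]$ and $A^\eps=\Exp[\psi\,|\,W^\eps_{n,p}]$. Then
$$
\Exp\,\Phi(A)-\Exp\,\Phi(A^\eps)\le\kappa^3ne^{-s}.
$$
\end{lem}

\begin{proof}
For $u>0$, reweight the law of the signal by $(\psi+u)/(\Exp\psi+u)$, and write $\Exp_u$ for the new expectation. The law of the data given the signal is unchanged. Let $\chi=1/(\psi+u)$. For any data $W$, Bayes' formula gives $\Exp_u[\chi|W]=1/(\Exp[\psi|W]+u)$, and hence
$$
\Exp_u\big[\Exp_u[\chi|W]^2\big]=\frac1{\Exp\psi+u}\,\Exp\Big[\frac1{\Exp[\psi|W]+u}\Big].
$$
The range of $\chi$ lies in an interval of length at most $\kappa/((\kappa^{-1}+u)(\kappa+u))$. Theorem \ref{th:compare} holds for every law of the signal, so we may apply it under $\Exp_u$ to $\chi$, rescaled to $[0,1]$. This yields
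$$
\Exp\Big[\frac1{A+u}\Big]-\Exp\Big[\frac1{A^\eps+u}\Big]\le\frac{\kappa^2\,ne^{-s}}{(\kappa^{-1}+u)^2(\kappa+u)}.
$$
Multiply by $u$ and integrate over $u>0$. The right side contributes at most $\kappa^3ne^{-s}$. The left side gives $\Exp\,\Phi(A)-\Exp\,\Phi(A^\eps)$, because $\Exp A=\Exp A^\eps$ and
\[
\Phi(t)=\int_0^\infty\Big(\frac t{1+u}-1+\frac u{t+u}\Big)du.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:filter}]
Let $\kappa=\rho^{-d}$. Choose an integer $s$ with $2\le s\le M(\rho)D$ and
\begin{equation}\label{eq:s}
4s\kappa^5e^{-s}\le(\eps L)^2.
\end{equation}
Put $T=\lceil s\kappa^2\rceil\le2s\kappa^2$. For a suitable $M(\rho,\gamma)$ in the statement, we have $\delta_s\le\delta$.

We recall the standard forgetting argument \cite{delmoral}. Suppose $n>T$. Given the data, $X_{n-T},\dots,X_n$ is a Markov chain whose transition to time $k$ is proportional to $F(x'|x)\chi_k(x')\nu(dx')$. Here $\chi_k(x')$ is the likelihood, given $X_k=x'$, of the data recorded at times $k,\dots,n$. By (A2), this transition dominates $\kappa^{-2}$ times a probability measure that does not depend on $x$. The data up to time $n-T$ affect only the initial law of the chain. Discarding them therefore changes the filter by at most
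\begin{equation}\label{eq:forget}
(1-\kappa^{-2})^T\le e^{-s}
\end{equation}
in total variation. We call the last $T$ observation times the window. If $n\le T$, the window consists of all observation times.

\emph{Proof of i) and ii).} Restricting the jittered data to the window can only increase their mean square error. Apply Theorem \ref{th:compare} to the window, and then use \eqref{eq:forget} to restore the earlier data to the exact filter. This gives
$$
\cE_n^\eps(p)\le\cE_n\big((1-\delta_s)p\big)+Te^{-s}+e^{-2s}.
$$
Part i) follows from \eqref{eq:pyth}, \eqref{eq:s} and the monotonicity of $\cE_n$. Part ii) then follows from \eqref{eq:average}.

\emph{Proof of iii).} Let $\eta_p$ and $\eta_p^\eps$ be the laws of $X_n$ given $W_{n-1,p}$ and $W^\eps_{n-1,p}$ respectively. Their $\nu$-densities at a point $x$ are conditional expectations of $\psi_x=F(x|X_{n-1})\in[1/\kappa,\kappa]$. Set
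$$
I(p)=\Exp\,\KL(\eta_p\,\|\,\nu)\in[0,\log\kappa],\qquad I^\eps(p)=\Exp\,\KL(\eta^\eps_p\,\|\,\nu).
$$
Since $\eta_p^\eps=\Exp[\eta_p\,|\,W^\eps_{n-1,p}]$, we have $\Exp\,\KL(\eta_p\|\eta_p^\eps)=I(p)-I^\eps(p)$.

We repeat the preceding argument with the window ending at time $n-1$. By Jensen's inequality, restricting the jittered data to this window can only decrease $I^\eps$. Apply Lemma \ref{lem:entropy} on the window to each $\psi_x$, and integrate over $\nu(dx)$. By \eqref{eq:forget}, restoring the earlier data changes the conditional expectation of $\psi_x$ by at most $\kappa e^{-s}$. Also $|\Phi'|\le1+\log\kappa\le\kappa$ on $[1/\kappa,\kappa]$. Hence
$$
I^\eps(p)\ge I\big((1-\delta_s)p\big)-\kappa^3Te^{-s}-\kappa^2e^{-s}.
$$
By \eqref{eq:s} and \eqref{eq:average},
\begin{equation}\label{eq:kl}
\int_0^1\Exp\,\KL(\eta_p\,\|\,\eta_p^\eps)\,dp\le\delta_s\log\kappa+(\eps L)^2.
\end{equation}

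It remains to include time $n$. If $Y_n$ is not recorded, the two filters are $\eta_p$ and $\eta_p^\eps$. Suppose it is recorded, and condition on all earlier data, both exact and jittered, so that $X_n\sim\eta_p$. Let $\Pi_y$ and $\Pi^\eps_y$ be the updates of $\eta_p$ by $g(y|\cdot)$ and $g_\eps(y|\cdot)$. Thus $\pi_{n,p}=\Pi_{Y_n}$.

By (A1) with $s=1$, shifting $g(\cdot\,|x)$ by a vector of length at most $\eps$ changes it by at most $\eps L/2$ in total variation. We now use \eqref{eq:cond} three times. The first use compares the laws of $(X_n,Y_n)$ and $(X_n,Y_n-\eps z)$, for each value $z$ of $Z_n$. The second compares the laws of $(X_n,Y_n^\eps)$ and $(X_n,Y_n)$. The third compares the priors $\eta_p$ and $\eta_p^\eps$, both with likelihood $g_\eps$. We obtain, conditionally,
$$
\Exp\|\Pi_{Y_n}-\Pi_{Y_n^\eps}\|_{tv}\le\eps L,\qquad
\Exp\|\Pi_{Y_n^\eps}-\Pi^\eps_{Y_n^\eps}\|_{tv}\le\eps L,\qquad
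\Exp\|\Pi^\eps_{Y_n^\eps}-\pi^\eps_{n,p}\|_{tv}\le2\|\eta_p-\eta_p^\eps\|_{tv}.
$$
Pinsker's inequality, Jensen's inequality and \eqref{eq:kl} now bound the integral in iii) by
$$
2\eps L+\sqrt{2\delta_s\log\kappa+2(\eps L)^2}.
$$
Since $\log\kappa=d\log(1/\rho)$, the proof is complete.
\end{proof}

\subsection{Standard ABC}\label{app:standard}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Fix $x$, write $g_t=g_t(\cdot\,|x)$, and let dots denote derivatives in $t$. By Jensen's inequality and (A1) with $s=2$, both $\int\ddot g_t^2/g_t$ and $\int\dot g_t^4/g_t^3$ are at most $(2^\gamma L)^4$. Hence
$$
\partial_t^2\sqrt{g_t}=\tfrac12\,\ddot g_t\,g_t^{-1/2}-\tfrac14\,\dot g_t^2\,g_t^{-3/2}
$$
has $\mathbb{L}_2(dy)$-norm at most $4^\gamma L^2$. Since $Z$ is symmetric, $\dot g_0=0$. So the Hellinger distance $\|\sqrt{g_\eps}-\sqrt{g_0}\|_2$ is at most $4^\gamma(\eps L)^2/2$. This distance dominates total variation, and its square is subadditive over products. The joint laws of signal and data under $g$ and $g_\eps$ are therefore within $4^\gamma(\eps L)^2\sqrt n/2$ in total variation. Now apply \eqref{eq:cond}.
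\end{proof}

\paragraph{The bistable signal.}
Let $E=[-1,1]$, let $\nu$ be uniform on $E^d$, and let $X_0\sim\nu$. Let $d'$ be the largest odd integer not exceeding $d$. Define
$$
R(x)=\sgn\Big(\sum_{j=1}^{d'}\sgn x_j\Big),\qquad F(x'|x)=\prod_{j=1}^d\Big(1+\tfrac12R(x)\sgn x'_j\Big).
$$
Thus each sign follows the previous majority with probability $3/4$, and (A2) holds with $\rho=1/4$. The regime $R_k=R(X_k)$ is a stationary symmetric Markov chain on $\{\pm1\}$. Its switching probability $\beta$ satisfies
$$
4^{-d}\le\beta\le e^{-(d-1)/8},
$$
where the upper bound is Hoeffding's inequality. The variables $|X_{k,1}|$ are i.i.d.\ uniform and independent of all signs. Taking $h(x)$ to be a function of $(R(x),|x_1|)$, we can give $h(X_k)$ any prescribed law in each regime. The observations are then independent given the signs, with densities $g_+$ or $g_-$ according to the regime.

Below, $o(1)$ refers to $d\to\infty$ and is uniform over $n\ge2^d$ and $p\in[\frac12,1]$.

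\begin{lem}\label{lem:regime}
Let $\hat\pi_n$ be the filter for $R_n$ computed from $W_{n,p}$ with positive densities $u_\pm$ in place of $g_\pm$. Suppose that $r,r'\in\{\pm1\}$ satisfy
$$
\int g_r\,\sqrt{u_{r'}/u_{-r'}}\le1-\beta^{1/4}.
$$
Then $\Exp[\hat\pi_n(r')\,\mathbb{I}\{R_n=r\}]=o(1)$, uniformly over all such densities.
\end{lem}

\begin{proof}
Let $O_k=\hat\pi_k(r')/\hat\pi_k(-r')$. Let $\Lambda_k=u_{r'}(Y_k)/u_{-r'}(Y_k)$ if $Y_k$ is recorded, and $\Lambda_k=1$ otherwise. The filtering recursion gives
$$
O_k=\Lambda_k\,\frac{(1-\beta)O_{k-1}+\beta}{1-\beta+\beta O_{k-1}}\le\Lambda_k\min\{O_{k-1}+2\beta,\ 1/\beta\}.
$$
Put $T=\lceil\beta^{-1/2}\rceil\le2^d$. Condition on a regime path which equals $r$ at the last $T$ times. At each of these times, $\Lambda_k$ is independent of the past and $\Exp\sqrt{\Lambda_k}\le1-\beta^{1/4}/2$. Since the square root is subadditive, the conditional mean of $\sqrt{O_n}$ is at most
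$$
\beta^{-1/2}\big(1-\beta^{1/4}/2\big)^T+2\beta^{-1/4}\sqrt{2\beta}=o(1).
$$
Finally, $\hat\pi_n(r')\le\sqrt{O_n}$, and a switch during the last $T$ steps has probability at most $\beta T=o(1)$.
\end{proof}

Write $S=\sgn X_{n,1}=2\varphi-1$, and suppose that
\begin{equation}\label{eq:affinity}
\int\sqrt{g_+g_-}\le1-\beta^{1/4}.
\end{equation}
Lemma \ref{lem:regime}, with $u_\pm=g_\pm$ and $r'=-r$, shows that $\pi_{n,p}(R=r)-\mathbb{I}\{R_n=r\}\to0$ in $\mathbb{L}_1$. Moreover $\Exp[S|R_{n-1}]=R_{n-1}/2$ and $\mathbb{P}(R_n\ne R_{n-1})=\beta$. Hence, for $r=\pm1$,
\begin{equation}\label{eq:exact}
\Exp\big[\pi_{n,p}(S)\,\mathbb{I}\{R_n=r\}\big]=\Exp\big[S\,\pi_{n,p}(R=r)\big]=r/4+o(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:collapse}]
Let $\tau=\beta^{1/20}$, so that $2\tau\le e^{-d/200}$ for large $d$. Let $h(X_k)$ be zero in regime $-1$, and have the law of $\tau Z$ in regime $+1$. Write $g$, $g_t$ and $g_{\eps,\tau}$ for the densities of $\xi$, $\xi+tZ$ and $\xi+\eps Z+\tau Z'$, where $Z'$ is an independent copy of $Z$. Then $g_-=g$ and $g_+=g_\tau$, while standard ABC uses $u_-=g_\eps$ and $u_+=g_{\eps,\tau}$. As each density integrates to one,
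\begin{equation}\label{eq:wrong}
\int g_+\frac{u_+}{u_-}=1-\int\frac{(g_\eps-g_\tau)(g_{\eps,\tau}-g_\eps)}{g_\eps}.
\end{equation}

Let $\eps\to0$ with $0<\tau\le\eps/2$. By Taylor's formula, both
$$
\frac{g_\eps-g_\tau}{\eps^2-\tau^2}\qquad\text{and}\qquad\frac{g_{\eps,\tau}-g_\eps}{\tau^2}
$$
converge pointwise to $\frac12\Exp[Z^2]\,g''$. For $\eps\le1$, both are bounded in absolute value by $G(y)=\sup_{|t|\le2}|g''(y+t)|$. The function $G(y)^2/\inf_{|t|\le1}g(y+t)$ is integrable, by \eqref{eq:stable} if $\alpha<2$ and by inspection if $\alpha=2$. By dominated convergence, there are $c,\eps_0>0$ such that \eqref{eq:wrong} is at most $1-c\tau^4$ whenever $2\tau\le\eps\le\eps_0$. Similarly, Fatou's lemma gives
$$
\int\sqrt{g_+g_-}=1-\tfrac12\int(\sqrt{g_\tau}-\sqrt g)^2\le1-c\tau^4
$$
for small $\tau$.

Since $\tau^4=\beta^{1/5}$, condition \eqref{eq:affinity} holds for large $d$. By Jensen's inequality and the bound on \eqref{eq:wrong}, Lemma \ref{lem:regime} also applies to the standard ABC filter, with $r=r'=+1$. Thus
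$$
\Exp\big[\bar\pi^\eps_{n,p}(R=1)\,\mathbb{I}\{R_n=1\}\big]=o(1).
$$
In the ABC model, the first $d'$ signs at time $n$ are exchangeable given the regime path and the data. So the conditional mean of $S$ is negative when $R_n=-1$, and therefore $\bar\pi^\eps_{n,p}(S)\le\bar\pi^\eps_{n,p}(R=1)$. Comparing with \eqref{eq:exact} gives
$$
\Exp\,|\pi_{n,p}(S)-\bar\pi^\eps_{n,p}(S)|\ge\tfrac14-o(1).
$$
Hence $\bar\cB_n^\eps(p)\ge\frac1{64}-o(1)$.
\end{proof}

\subsection{Sharpness}\label{app:sharp}

\begin{proof}[Proof of Theorem \ref{th:sharp} i)]
We use the bistable signal again. Put $\omega=\pi/\eps$, and let $A\ge8^d$ be an integer multiple of $\eps$. In regime $\pm1$, let $h(X_k)$ have density $(1\pm\cos\omega t)/(2A)$ on $[-A,A]$. Then
$$
\int\cos(\omega y)\,(g_+-g_-)(y)\,dy=e^{-\omega^\alpha}.
$$
The total variation distance between $g_+$ and $g_-$ is thus at least $e^{-\omega^\alpha}/2$, and so $\int\sqrt{g_+g_-}\le1-e^{-2\omega^\alpha}/8$. If $\eps\ge Md^{-1/\alpha}$ with $M$ large, then \eqref{eq:affinity} holds for large $d$. By \eqref{eq:exact},
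$$
\Exp[\pi_{n,p}(S)R_n]=\tfrac12+o(1).
$$

Jittering averages $\cos\omega t$ over a full period. So the two densities of $h(X_k)+\eps Z_k$ agree except within distance $\eps$ of $\pm A$, where they differ by at most $1/A$. The densities $g_\pm^\eps$ of $Y_k^\eps$ therefore satisfy $\int|g^\eps_+-g^\eps_-|\le4\cdot8^{-d}$.

Let $m_k=\Exp[R_k\,|\,W^\eps_{k,p}]$, so that $m_0=0$. The prediction step multiplies this mean by $1-2\beta$. If $t$ is the predicted probability of regime $+1$, the expected absolute change in the update step is at most $2t(1-t)\int|g^\eps_+-g_-^\eps|$. Hence
$$
\Exp|m_k|\le(1-2\beta)\,\Exp|m_{k-1}|+2\cdot8^{-d},\qquad\text{so that}\qquad\Exp|m_n|\le8^{-d}/\beta\le2^{-d}.
$$
It follows that $\Exp[\pi^\eps_{n,p}(S)R_n]=\Exp[\pi^\eps_{n,p}(S)m_n]=o(1)$. Therefore $\cB_n^\eps(p)\ge\frac1{16}-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp} ii)]
We encode a uniform sign $B$ as a random word of signs, and observe each letter with independent additive noise $\xi$. For a given encoding, let $Q$ be the second moment of the posterior mean of $B$. Let $Q^\eps$ be the same quantity for jittered observations, and let $r=1-Q^\eps/Q$ be the relative loss. We construct encodings recursively so that this loss doubles at each level, until it reaches a constant.

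\emph{Level zero.} The word is $B$ itself, and $0<Q_0<1$. The posterior mean $m(y)$ is smooth and non-constant. So there is an interval on which $|m'|$ is bounded below, and on which the density of $Y$ is bounded above and below. Suppose $\eps$ is small and $Y^\eps$ lies in the middle third of this interval. Then the conditional density of $Y$ is comparable to the uniform density on an interval of length $2\eps$. Hence $Q_0-Q_0^\eps=\Exp\Var[m(Y)|Y^\eps]\ge c\eps^2$, and $r_0\ge c\eps^2$ for $\eps\le\eps_0$.

\emph{The recursion.} Fix an integer $K\ge288$ with $Q_0^K\le1/16$. To form a \emph{block} at level $j+1$, draw $K$ signs uniformly subject to their product being $B$, and encode each of them independently at level $j$. The word at level $j+1$ consists of $N_j=\lfloor1/(16Q_j^K)\rfloor$ blocks, independent given $B$. This construction does not depend on $\eps$. We claim that, if $0<Q_j^K\le1/16$, then
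\begin{equation}\label{eq:amplify}
\tfrac1{1152}\le Q_{j+1}\le\tfrac18,\qquad r_{j+1}\ge\min\{2r_j,\tfrac1{144}\}.
\end{equation}
The first pair of inequalities allows the recursion to continue, and shows that the $N_j$ are bounded.

Unconditionally, the $K$ signs in a block are independent. The posterior mean of $B$ given one block is thus a product of $K$ independent factors. Its second moment is $Q_j^K$, or $(Q_j^\eps)^K$ after jittering. The mutual information between a uniform sign and any data lies between $Q/2$ and $Q$, and it is subadditive over conditionally independent blocks. Therefore
\begin{equation}\label{eq:upperQ}
Q_{j+1}\le2N_jQ_j^K\le\tfrac18.
\end{equation}

Now degrade the blocks one at a time, either all by jittering or all by deletion. Let $m$ be the posterior mean of $B$ given the current block alone. Let $\Delta$ be the expected conditional variance of $m$ given the degraded block. Thus $\Delta=Q_j^K-(Q_j^\eps)^K$ for jittering, and $\Delta=Q_j^K$ for deletion.

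Let $u$ be the posterior mean of $B$ given the other blocks in their current form. By \eqref{eq:upperQ}, $\Exp[u^2]\le1/8$, so $|u|\le1/2$ with probability at least $1/2$. Condition on other blocks for which this holds. The joint law of the current block and its degraded version then has density $1+um\ge1/2$ with respect to its unconditional law. The combined posterior mean is $(m+u)/(1+um)$, whose derivative in $m\in[-1,1]$ is at least $1/3$. So degrading this block increases the conditional mean square error for $B$ by at least $\Delta/18$. Averaging over the other blocks and summing, the total increase is at least $N_j\Delta/36$.

For deletion, this gives $Q_{j+1}\ge N_jQ_j^K/36\ge1/1152$. For jittering, together with \eqref{eq:upperQ}, it gives
$$
r_{j+1}\ge\frac{1-(1-r_j)^K}{72}\ge\frac{\min\{Kr_j,1\}}{144}.
$$
This proves \eqref{eq:amplify}. Consequently, for $J\ge1$ and $\eps\le\eps_0$,
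\begin{equation}\label{eq:final}
Q_J-Q_J^\eps\ge\frac1{144\cdot1152}\qquad\text{whenever}\qquad2^Jc\eps^2\ge1.
\end{equation}

\emph{Realization as a state-space model.} A Markov chain can emit the word of level $J$ from left to right. For each level, its state stores the sign being encoded, the number of the current block, the position in that block, and the product of the signs drawn so far in that block. Each new sign is uniform, except that the last sign of a block is determined by the constraint. This takes a bounded number of bits per level. The chain can therefore be realized on $\{\pm1\}^d$ with $J=\lfloor d/M\rfloor$, with $B$ as the first co-ordinate, and with word length $n\le2^d$. Let $h$ return the current letter, and define the transitions from the final and unused states arbitrarily.

Finally, modify the chain so that at each step it jumps to a uniform state with probability $4^{-d}$. The transition density with respect to the uniform law then lies in $[4^{-d},2^d]$, so the model belongs to $\cM_\alpha(d)$. The modification changes the law up to time $n$ by at most $2^{-d}$ in total variation. It therefore changes each of $\cE_n(1)$ and $\cE_n^\eps(1)$ by at most $2^{-d}$. By \eqref{eq:pyth},
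$$
\cB_n^\eps(1)\ge\tfrac14(Q_J-Q_J^\eps)-2^{1-d},
$$
and the result follows from \eqref{eq:final}.
\end{proof}

\end{document}
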